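\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newcommand{\Lmax}{L_{max}}
\newcommand{\Lavg}{L_{avg}}
\newcommand{\LI}{\mathit{LI}}
\newcommand{\area}{\operatorname{area}}
\newcommand{\pxq}{\ensuremath{P\!\times\!Q}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Lower Bound on the Load Imbalance of\\ All Rectangular Partitions of Bounded-Ratio Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A workload on an $n\times n$ grid is commonly shared among $m$ processors by giving each one a rectangle. When the cell loads differ by at most a constant factor $\Delta$, Saule, Ba\c{s} and \c{C}ataly\"urek showed that jagged partitions have a small load imbalance. We limit what any other choice of rectangles can achieve. For every fixed $\Delta>1$, large $n$ and $\log^{26}n\le m\le n^{5/4}$, there are matrices on which every partition into $m$ rectangles has imbalance $\Omega(m^{1/5}/(n\log^4 n))$. These matrices come from a small correlated random perturbation, which can be applied to any bounded-ratio matrix. On the perturbed matrices we also prove matching upper bounds. With high probability and up to logarithmic factors, the optimal imbalance is $m^{1/2}/n$ for \pxq-way jagged partitions (for square $m$), $m^{1/3}/n$ for $m$-way jagged partitions, and $m^{1/5}/n$ for both hierarchical and arbitrary partitions.
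\end{abstract}

\section{Introduction}

Many parallel simulations place their work on a two dimensional grid and assign one rectangle of the grid to each processor. A time step lasts as long as the heaviest rectangle requires. The quantity to minimize is therefore the load imbalance, which is the relative excess of the maximum load $\Lmax$ over the average load $\Lavg$.

In one dimension this excess is well understood: intervals can always be chosen so that $\Lmax$ exceeds $\Lavg$ by at most the load of one cell~\cite{Pinar04}. In two dimensions, Saule, Ba\c{s} and \c{C}ataly\"urek~\cite{Saule} considered a sequence of increasingly general classes of partitions, among them \pxq-way jagged, $m$-way jagged and hierarchical partitions. They analyzed matrices whose largest and smallest entries have a ratio of at most $\Delta$. This is a realistic hypothesis, since $\Delta$ stays between $1.21$ and $1.51$ in their particle-in-cell data. For an $n\times n$ matrix and constant $\Delta$, their Theorem~1 gives an imbalance of $O(\sqrt m/n)$ when $m$ is a square. Their Theorem~3, used with $\lceil m/\sqrt n\rceil$ stripes, gives $O(n^{-1/2})$ for $n\le m\le n^{5/4}$.

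The indivisibility of rows and cells only accounts for imbalances of order $1/n$ and $m/n^2$. One could hope that a rich enough class of partitions comes close to these values. This paper shows that none does. The difficulty is that an arbitrary partition need not have any stripe or any cut through the whole matrix, and its rectangles may be as thin as a single row.

Our contributions are listed below. They hold for fixed $\Delta>1$, large $n$ and $\log^{26}n\le m\le n^{5/4}$.
\begin{itemize}
\item Some positive integer matrices of ratio at most $\Delta$ have imbalance $\Omega(m^{1/5}/(n\log^4n))$ under \emph{every} partition into $m$ rectangles. In particular, no guarantee of the form $O(n^{-\alpha}+m/n^2)$ is possible with $\alpha>3/4$.
\item Such matrices exist near every bounded-ratio matrix. It is enough to add a random perturbation, correlated at the scale of one processor, whose amplitude is an arbitrarily small constant.
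\item On the perturbed matrices the exponent $1/5$ is exact: with high probability, a hierarchical partition has imbalance $O(m^{1/5}\log^{10}n/n)$. On these inputs, more general schemes can improve on the optimal hierarchical partition by only a polylogarithmic factor.
\item On the same matrices, the exponent is $1/3$ for $m$-way jagged partitions and, for square $m$, it is $1/2$ for \pxq-way jagged partitions.
\end{itemize}
The upper bounds with exponents $1/3$ and $1/5$ concern the perturbed matrices only. We do not determine the worst case over all matrices of ratio $\Delta$.

The closest earlier work is~\cite{Saule}, which proves no lower bound of this kind. Without a bound on the ratio, the problem is known as rectangle tiling~\cite{Khanna98}. It can be approximated within $17/8$~\cite{Paluch04} and is NP-hard to approximate within less than $4/3$~\cite{Gluch}. There are binary matrices whose optimum is at least $3/2$ times the average load~\cite{Ghosal}. Such constant gaps cannot occur when $\Delta$ is constant and $m=o(n^2)$. Partitions of the all-ones matrix have been studied under additional requirements, such as small perimeters~\cite{Kong} or distinct shapes~\cite{Garrison}. For arbitrary partitions of bounded-ratio matrices, we know of no earlier lower bound beyond the two indivisibility effects above.

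Three ideas are borrowed from elsewhere. Perturbing an arbitrary input is the approach of smoothed analysis~\cite{Spielman}. Dyadic rectangles of one area and all shapes come from Roth's lower bound in discrepancy theory~\cite{Roth}. Our main union bound is an encoding argument in the sense of~\cite{Morin}.

Section~\ref{sec:model} defines the problem and the instances, and proves the lemmas common to all classes. Section~\ref{sec:bounds} treats the classes in order of generality, ending with the bound for arbitrary partitions. Section~\ref{sec:ccl} lists what remains open.

\section{Model and Preliminaries}
\label{sec:model}

\subsection{Problem Definition}

Let $A$ be an $n\times n$ matrix with entries in $[1,\Delta]$. The load $L(r)$ of a rectangle $r$ is the sum of its entries. A \emph{partition} divides $A$ into at most $m$ nonempty rectangles. Its imbalance is $\LI=\Lmax/\Lavg-1$, where $\Lmax$ is its largest load and $\Lavg=L(A)/m$.

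A \emph{chain} of thickness $b$ is a sequence of rectangles obtained by cutting one rectangle parallel to a side of length $b$. A single rectangle is a chain in either direction. An \emph{$m$-way jagged} partition cuts $A$ into parallel stripes, then cuts each stripe crosswise into a chain. It is \emph{\pxq-way} if it has $P$ stripes of at most $Q$ rectangles each, with $PQ\le m$. A \emph{hierarchical} partition is obtained by repeatedly cutting a rectangle in two.

We fix $\Delta>1$ and $0<\eta\le\Delta-1$, and we assume throughout that
\[
\ell=\log_2 n,\qquad \ell^{26}\le m\le n^{5/4},\qquad S=n^2/m\ge n^{3/4},
\]
with $n$ sufficiently large. The letters $c$ and $C$ denote positive constants that depend only on $\Delta$ and $\eta$, and may change from line to line. ``With high probability'' (w.h.p.) means with probability $1-O(n^{-2})$.

A \emph{capacity} is a multiple of $1/m$ in $[S,2\Delta S]$. There are $O(n^2)$ capacities. For $1\le\lambda\le n/\ell^2$, a partition is \emph{$\lambda$-tight} if there is a capacity $T\ge\Lmax$ such that
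\[
mT-L(A)\le\lambda n .
\]
Rounding $\Lmax$ up shows that a partition with $\LI\le\lambda/(2\Delta n)$ is $\lambda$-tight. To prove a lower bound of order $\lambda/n$, it is thus enough to exclude $\lambda$-tight partitions.

A rectangle of a $\lambda$-tight partition is \emph{light} if its load is less than $T/2$. Light rectangles and unused processors together number at most $2\lambda n/T\le 2\lambda m/n$. In particular the partition has at least $m/2$ rectangles. A rectangle that is not light has area at least $S/(2\Delta)$.

\subsection{The Instances}

Let $a$ be the largest power of two not exceeding $S/(32\Delta)$. A dyadic interval is a set $\{j2^i+1,\dots,(j+1)2^i\}$. A \emph{patch} is a rectangle of the matrix that has area $a$ and is a product of two dyadic intervals. A cell lies in at most one patch of each shape, and so in at most $2\ell$ patches.

Let $A_0$ be any fixed matrix with entries in $[1,\Delta-\eta]$. Give each patch an independent \emph{weight}, uniform in $[0,\sigma]$, where
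\[
\sigma=\frac{\eta a}{2\ell}=\Theta(S/\ell).
\]
The \emph{perturbed matrix} $A$ is obtained from $A_0$ by spreading each weight evenly over the cells of its patch. Each entry grows by at most $\eta$, so the entries of $A$ lie in $[1,\Delta]$. All lemmas and theorems below concern this random matrix, for an arbitrary $A_0$.

An interval of length $x$ contains a dyadic interval longer than $x/4$. Hence a rectangle of area at least $16aq$ contains a dyadic rectangle of area at least $aq$. Halving the latter repeatedly shows that, for every integer $q\ge1$,
\begin{equation}\label{eq:patch}
\text{a rectangle of area at least $qS/(2\Delta)$ contains $q$ disjoint patches.}
\end{equation}

\subsection{The One Dimensional Case: Chains}

Cutting a chain of thickness $b$ loses $O(b)$ units of capacity per processor. This is the usual greedy bound~\cite{Pinar04}, which we need in the following form.

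\begin{lemma}\label{lem:greedy}
Let $T$ be a capacity and let $r$ have a side of length $b\le S/(2\Delta)$. If an integer $q$ satisfies $qT\ge L(r)+2\Delta^2b\area(r)/S$, then $r$ can be cut into a chain of thickness $b$ with at most $q$ rectangles, each of load at most $T$.
\end{lemma}

\begin{proof}
A slice of $b$ cells has load at most $\Delta b\le T/2$. Fill the rectangles greedily with slices. If more than $q$ rectangles are needed, then $L(r)>q(T-\Delta b)$. This gives $qT<L(r)(1+2\Delta b/T)\le L(r)+2\Delta^2b\area(r)/S$.
\end{proof}

On a perturbed matrix, a loss of this order is unavoidable for every long chain that is not too thick.

\begin{lemma}\label{lem:chain}
W.h.p.\ the following holds for all capacities $T$ and all integers $1\le q\le m$. Every chain $r_1,\dots,r_k$ of thickness $b$, with $k\ge4\ell$ and all loads at most $qT$, satisfies
\[
\sum_i\bigl(qT-L(r_i)\bigr)\ge c\,k\min(b,\sigma\sqrt q).
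\]
\end{lemma}

\begin{proof}
Let $\mu=\min(b,\sigma\sqrt q)$. We first treat the chains with $k\ge\ell$ whose loads all lie in $[qT/2,qT]$. Fix $T$, $q$, $k$ and the side at which the chain starts. There are $O(n^8)$ choices. Let $v>0$. If the sum is at most $kv$, then the integers $t_i=\lfloor(qT-L(r_i))/v\rfloor$ add up to at most $k$. Fix one of the at most $4^k$ such sequences. It confines each load to an interval of length $v$.

Let $N_i$ be the expected number of chains $r_1,\dots,r_i$ with the given start, with areas at least $qS/(2\Delta)$, and with loads in the prescribed intervals. For given $r_1,\dots,r_{i-1}$, the candidates for $r_i$ are nested. By~\eqref{eq:patch}, the smallest candidate contains $q$ patches. Condition on the weights of all other patches, which determines the loads of $r_1,\dots,r_{i-1}$.

The loads of the candidates now have the form $f+U$. The numbers $f$ are fixed and at least $b$ apart, and $U$ is a sum of $q$ independent uniform variables on $[0,\sigma]$. The density $\varphi$ of $U$ is unimodal and at most $C/(\sigma\sqrt q)$. For every $z$ we therefore have $\sum_f\varphi(z-f)\le1/b+2\max\varphi\le C/\mu$. Integrating over the prescribed interval gives $N_i\le(Cv/\mu)N_{i-1}$.

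Take $v=c\mu$ with $c$ small enough that $4^kN_k\le2^{-11k}\le n^{-11}$. A union bound settles the first case.

Now consider a chain with $k\ge4\ell$ in which $j$ loads are below $qT/2$. If $j\ge k/(8\ell)$, these rectangles contribute at least $kqT/(16\ell)\ge ck\mu$. Otherwise remove them, which leaves at most $j+1$ chains. Then remove those chains that have fewer than $\ell$ members. In total at most $j+(j+1)\ell\le k/2$ rectangles are removed, and the first case applies to each remaining chain.
\end{proof}

From now on we assume the conclusion of Lemma~\ref{lem:chain}. Suppose that the rectangles of a $\lambda$-tight partition are grouped into $M$ chains. The union of a chain is a rectangle, which we call a \emph{piece}. If the piece $e$ consists of $k_e$ rectangles, its \emph{waste} is $W_e=k_eT-L(e)\ge0$. We have $\sum_eW_e\le\lambda n$, and we set
\[
u=\lambda n/M .
\]

\begin{lemma}\label{lem:many}
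If $\ell\le\lambda\le n/\ell^2$, every such grouping has $M\ge cm/\lambda$. If moreover $\lambda\le m^{1/3}$, then
\begin{equation}\label{eq:range}
M\ge\ell,\qquad 1/n\le u\le C\lambda^2n/m\le S/(2\Delta),\qquad
\text{and at most $M/\ell$ rectangles are light.}
\end{equation}
\end{lemma}

\begin{proof}
Consider a piece of thickness $b$ with $k_e\ge4\ell$, and use Lemma~\ref{lem:chain} with $q=1$. If $b\ge\sigma$ or $W_e\ge k_eT/2$, then $k_e\le CW_e/\sigma$. Otherwise $k_eb\le CW_e$ and $k_e\le2L(e)/T\le2\Delta bm/n$, so $k_e^2\le CW_em/n$. Summing over all pieces and applying the Cauchy--Schwarz inequality gives
\[
m/2\le\sum_ek_e\le4\ell M+C\lambda n/\sigma+C\sqrt{M\lambda m}.
\]
The middle term is $O(m/\ell)$. So one of the other two is at least $m/5$, and in either case $M\ge cm/\lambda$.

If $\lambda\le m^{1/3}$, then $\lambda^2/n\le n^{-1/6}$. The statements in~\eqref{eq:range} follow from $cm/\lambda\le M\le m$, from $\lambda^2n/m=S\lambda^2/n$, and from $2\lambda m/n\le CM\lambda^2/n$.
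\end{proof}

\subsection{Counting the Arrangements of Pieces}

The load of a typical piece is within $O(u)$ of a multiple of $T$. This is an unlikely event. It can happen to all pieces at once only if there are many ways of placing them. We now make this precise.

Decompose the boundaries between the pieces into \emph{segments}. Horizontal segments are maximal. Vertical segments are maximal too, except that they are broken at every point where four pieces meet. Each side of a piece lies in a single segment or on the border of $A$. Each segment end accounts for two corners of pieces, and only the four corners of $A$ are left over. Hence there are $M-1$ segments.

The \emph{layout} records which segment or border carries each side of each piece. If no four pieces meet, layouts up to relabeling are the mosaic floorplans with $M$ rooms. Their number is the $M$th Baxter number~\cite{Yao,Ackerman}, which is $O(8^M)$~\cite{Shen}. Moving the vertical segments by small distinct amounts removes all four-way meetings and preserves the layout. So there are at most $C^M$ layouts in general.

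A piece is \emph{behind} a segment $s$ if its right side or its top side lies in $s$. Let $g(s)$ be the number of these pieces, so that $\sum_sg(s)\le2M$. Let $d(s)$ be the least extent of one of them perpendicular to $s$, and let $|s|$ be the length of $s$. Define
\[
F(s)=\frac{d(s)\min(|s|,u)}{S}.
\]

\begin{lemma}\label{lem:count}
Fix $\lambda$ with $\ell\le\lambda\le m^{1/3}$. W.h.p., every grouping of a $\lambda$-tight partition into chains satisfies
\[
\prod_sF(s)\ge(c\,\ell^{-3})^M .
\]
\end{lemma}

\begin{proof}
Fix $T$ and a value of $M$ that satisfies the inequalities in~\eqref{eq:range}. This also fixes $u$.

\emph{Encoding.} Let $x_s$ be the distance from $s$ to the left border if $s$ is vertical, and to the bottom border otherwise. Let $\delta_s$ be the largest power of two not exceeding $\max(1,u/|s|)$, and let $\hat x_s=\delta_s\lfloor x_s/\delta_s\rfloor$. Choose a piece behind $s$ that attains $d(s)$. Its opposite side lies in a segment or border $p$, which we call the parent of $s$. For a border put $\delta_p=1$ and $\hat x_p=0$. Define
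\[
z_s=1+\lfloor x_s/\delta_s\rfloor-\lfloor\hat x_p/\delta_s\rfloor\in\{1,\dots,n+1\}.
\]
The \emph{code} of the grouping has two parts. Its geometric part consists of the layout, the parents, and the numbers $\delta_s$ and $z_s$. It determines every $\hat x_s$, by induction starting from the borders. Its second part consists of the integers $t_e=\lfloor W_e/u\rfloor$, whose sum is at most $M$.

There are at most $C^M$ layouts. For each there are at most $\prod_sg(s)\le4^M$ choices of parents, $(C\ell)^M$ choices of the $\delta_s$, and $4^M$ choices of the $t_e$. Since $\sum_{z\le n+1}1/z\le\ell$, we obtain
\begin{equation}\label{eq:kraft}
\sum_{\text{codes}}\ \prod_s\frac1{z_s}\le(C\ell^2)^M .
\end{equation}

\emph{Probability of one code.} Call a piece small if its area is below $S/(2\Delta)$. A small piece contains a light rectangle, so a grouping has at most $M/\ell$ small pieces. Given a code, choose, independently of the weights, a reference division of $A$ into $M$ pieces that has the same geometric part and at most $M/\ell$ small pieces. If there is none, the code cannot occur.

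Suppose that some grouping has this code, and compare it with the reference. If $\delta_s=1$, the two values of $x_s$ are equal. Otherwise they differ by less than $\delta_s$, and $s$ has length at most $u/\delta_s$ in both divisions. So each of two corresponding pieces has at most $4u$ cells outside the other, and their loads differ by at most $4\Delta u$. Consequently the load of each reference piece lies, modulo $T$, in an interval of length $(8\Delta+1)u$ prescribed by the code.

Select one patch inside each reference piece that is not small, and condition on all other weights. The loads of these pieces become independent and uniform on intervals of length $\sigma<T$. Each meets its constraint with probability at most $\min(1,Cu/\sigma)$. Omitting the small pieces costs a factor of at most $(n^3)^{M/\ell}=8^M$, because $\sigma/u\le n^3$. Thus the code occurs with probability at most
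\[
(C\ell)^M(u/S)^{M-1}.
\]

\emph{Union bound.} Consider the codes with $\prod_s(z_su/S)\le(c\,\ell^{-3})^M$. By~\eqref{eq:kraft}, their probabilities add up to at most $(C\ell)^M(c\,\ell^{-3})^M(C\ell^2)^M$. This is at most $2^{-5M}$ if $c$ is small enough. Summing over $M\ge\ell$ and over $T$ shows that w.h.p.\ none of these codes occurs.

It remains to compare $z_su/S$ with $F(s)$. Suppose that the piece chosen for $s$ is not small, and let $h$ be the length of its side in $s$. Then $u/h\le d(s)$ by~\eqref{eq:range}. Both $s$ and its parent $p$ have length at least $h$, so $\delta_s,\delta_p\le d(s)$. Hence
\[
z_s\le2+\frac{d(s)+\delta_p}{\delta_s}\le\frac{4d(s)}{\delta_s}.
\]
Since $u/\delta_s\le2\min(|s|,u)$, we get $z_su/S\le8F(s)$. For the at most $2M/\ell$ other segments, the crude bound $z_su/S\le n^4F(s)$ loses a total factor of at most $2^{8M}$.
\end{proof}

\subsection{Finding Good Cuts}

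The upper bounds use the same randomness in the opposite direction: when there are many candidate cuts, one of them succeeds. Let $\Lambda=\ell^{10}$. Given a capacity $T$ and a tolerance $\tau>0$, we say that a rectangle $r$ \emph{fits with reserve $\omega$} if some integer $q$ satisfies
\[
0\le qT-L(r)-\omega\le\tau .
\]

\begin{lemma}\label{lem:cuts}
Fix $T$, $\tau$ and a rectangle with $H\ge\Lambda$ rows and $X\ge\sqrt S$ columns, such that $k=HX/S\ge\Lambda$. Fix also $\omega_0\ge0$ and $0\le\nu\le X$. Each of the following holds with probability at least $1-n^{-10}$.
\begin{enumerate}
\item[(i)] If $H\tau\ge\Lambda S$, there is an integer $y\in[H/3,2H/3]$ such that the top $y$ rows fit with reserve $\nu y$.
\item[(ii)] If $\tau\ge\Delta H$ and $k^2H\tau\ge\Lambda^3S$, there are integers $x,x'\in[1,X/\ell^3]$ and $y\in[H/3,2H/3]$ with the following properties. The first $x$ columns and the last $x'$ columns each fit with reserve $\omega_0$. The top $y$ rows of the remaining columns fit with reserve $\nu y$.
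\end{enumerate}
\end{lemma}

\begin{proof}
If $\tau\ge T$ every rectangle fits, so assume $\tau<T$.

\emph{Zones.} We will select disjoint rectangles of area at least $\ell^4S$, called zones. The noise of a zone is the total weight, modulo $T$, of the patches contained in it. By~\eqref{eq:patch} there are $N\ge\ell^4$ such patches. Since $|\sin z/z|\le(1+z^2/3)^{-1/2}$, the $j$th Fourier coefficient of the noise has modulus at most $(1+cj^2/\ell^2)^{-N/2}$. The sum of these moduli over $j\ne0$ is at most $e^{-c\ell^2}$. At a cost of $n^2e^{-c\ell^2}$ in total variation, we may therefore treat the noises as independent and uniform modulo $T$. We condition on the weights of all patches that are not contained in a zone. This determines all entries outside the zones.

\emph{Horizontal cuts.} In the middle third of the rows, place as many pairs of consecutive bands of $f=\lceil4\ell^4S/X\rceil$ rows as possible. The number of pairs is
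\[
J\ge cH/f\ge c\,\ell^{-4}\min(H,k).
\]
In each pair, the part of the upper band that lies in the middle third of the columns is a zone. The lower band is called a window. Let $\zeta_l$ be the sum of the noises of the first $l$ zones from the top. The variables $\zeta_1,\dots,\zeta_J$ are again independent and uniform.

Fix a range of at least $X/2$ columns that includes the middle third. Consider the load of its top $y$ rows plus $\nu y$. As $y$ crosses a window, this quantity grows by more than $T$, in fixed steps of at most $(\Delta+1)X$. Its values modulo $T$ thus leave no gap longer than $(\Delta+1)X$. After a common uniform shift of these values, some $y$ in the window gives a fit with probability at least $\min(1,\tau/((\Delta+1)X))$. A single $y$ already gives probability $\tau/T$. So the probability is at least $\pi_0=c\min(1,\tau/\min(S,X))$. Since $\min(H,k)=H\min(S,X)/S$, we have
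\begin{equation}\label{eq:Jp}
J\pi_0\ge c\,\ell^{-4}\min(H,\,k,\,H\tau/S).
\end{equation}
For (i), use all the columns. The shift of window $l$ is $\zeta_l$, so all windows fail with probability at most $e^{-J\pi_0}\le e^{-c\ell^6}$.

\emph{Vertical cuts.} For (ii), note that $H\le\tau/\Delta<2S$. In the first $X/\ell^3$ columns, place $I\ge ck\ell^{-7}$ pairs of consecutive strips of $\lceil4\ell^4S/H\rceil$ columns. The first strip of each pair is a window. The second strip contains two zones, namely its top $\lfloor H/3\rfloor$ rows and its bottom $\lfloor H/3\rfloor$ rows. Do the same symmetrically at the right end.

In each of these strips, condition on the sum of the two noises modulo $T$. The noises of the top zones remain independent and uniform. For $x$ in a window, the load of the first $x$ columns is now known modulo $T$. Across the window it grows by more than $T$, in steps of at most $\Delta H\le\tau$. So we can fix in each window $i$ a position $x_i\ge1$ that gives a fit with reserve $\omega_0$. In the same way fix positions $x'_j$ at the right end.

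Let $\alpha_i$ be the sum of the noises of the top zones $i,\dots,I$ at the left end, and define $\alpha'_j$ symmetrically. All the variables $\alpha_i$, $\alpha'_j$ and $\zeta_l$ are independent and uniform. For $y$ in window $l$, consider the top $y$ rows between the cuts $x_i$ and $x'_j$. Modulo $T$, their load is a known quantity plus
\[
\alpha_i+\alpha'_j+\zeta_l .
\]
So each triple $(i,j,l)$ succeeds with probability at least $\pi_0$. Distinct triples succeed pairwise independently, because each of the two sums contains a variable missing from the other.

Split each of the three index sets into $\lfloor\ell^2\rfloor$ nearly equal parts. This is possible because $I,J\ge c\,\ell^3$. Trial $t$ consists of the triples whose three indices all lie in the $t$th parts. By~\eqref{eq:Jp}, the expected number of successes in a trial is at least
\[
c\,\ell^{-6}I^2J\pi_0\ge c\,\ell^{-24}k^2\min(H,k,H\tau/S)\ge c\,\ell^{-24}\Lambda^3\ge2 .
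\]
By Chebyshev's inequality a trial fails with probability at most $1/2$. The trials are independent, so they all fail with probability at most $2^{-\lfloor\ell^2\rfloor}$.
\end{proof}

In both applications below, the parameters $\tau$, $\omega_0$ and $\nu$ are determined by $H$ and $X$. There are $O(n^6)$ pairs of a capacity and a rectangle. So w.h.p.\ the lemma holds for all of them at once, and we may choose the capacity and the rectangles after looking at $A$.

\section{Bounds for Each Class of Partitions}
\label{sec:bounds}

Table~\ref{tab:all} collects the results of this section. In each lower bound, $\gamma>0$ is a small constant chosen last. The constants $c$ and $C$ in the proofs do not depend on it.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|c|c|}
\hline
Class & Optimal algorithm in~\cite{Saule} & Lower bound & Upper bound\\\hline\hline
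\pxq-way jagged & {\tt JAG-PQ-OPT} & $m^{1/2}/n$ & $m^{1/2}/n$ for square $m$~\cite{Saule}\\\hline
$m$-way jagged & {\tt JAG-M-OPT} & $m^{1/3}/(n\ell)$ & $\ell^{10}m^{1/3}/n$\\\hline
Hierarchical & {\tt HIER-OPT} & $m^{1/5}/(n\ell^4)$ & $\ell^{10}m^{1/5}/n$\\\hline
Arbitrary & -- & $m^{1/5}/(n\ell^4)$ & $\ell^{10}m^{1/5}/n$\\\hline
\end{tabular}
\caption{Optimal imbalance of a perturbed matrix, w.h.p.\ and up to constant factors, for $\ell=\log_2n$ and $\ell^{26}\le m\le n^{5/4}$.}
\label{tab:all}
\end{table}

\subsection{Jagged Partitions}

\subsubsection{\pxq-way Jagged Partitions}

For square $m$, Theorem~1 of~\cite{Saule} bounds the imbalance of the heuristic {\tt JAG-PQ-HEUR} by $(1+\Delta\sqrt m/n)^2-1$. On a perturbed matrix, optimizing the cuts and the values of $P$ and $Q$ gains at most a constant factor.

\begin{theorem}
W.h.p., every \pxq-way jagged partition of the perturbed matrix has $\LI\ge c\sqrt m/n$.
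\end{theorem}

\begin{proof}
Suppose that such a partition is $\lambda$-tight, with $\lambda=\gamma\sqrt m$. Each stripe is a chain, so Lemma~\ref{lem:many} gives $P\ge\sqrt m$ if $\gamma$ is small. Also $PQ\ge m/2$, and hence $P\sqrt Q\ge m^{3/4}/2$.

The stripes themselves form a chain of thickness $n$ whose loads are at most $QT$. Since $\sigma m^{1/4}\ge n$, Lemma~\ref{lem:chain} with $q=Q$ gives
\[
\lambda n\ge PQT-L(A)\ge cP\min(n,\sigma\sqrt Q)\ge cn\sqrt m .
\]
This is false for small $\gamma$.
\end{proof}

\subsubsection{$m$-way Jagged Partitions}

When the stripes may have different numbers of processors, the load of a stripe only has to be close to some multiple of the capacity. This freedom lowers the exponent to $1/3$.

\begin{theorem}
W.h.p., the optimal $m$-way jagged partition of the perturbed matrix satisfies
\[
c\,\frac{m^{1/3}}{n\ell}\le\LI\le C\,\frac{\ell^{10}m^{1/3}}{n}.
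\]
\end{theorem}

\begin{proof}
For the lower bound, let $\lambda=\gamma m^{1/3}/\ell$ and group a $\lambda$-tight jagged partition into its $M$ stripes. By Lemma~\ref{lem:many}, $M\ge cm/\lambda$. The values $d(s)$ of the $M-1$ segments add up to at most $n$. The inequality of arithmetic and geometric means gives
\[
\prod_sF(s)\le\Bigl(\frac{nu}{(M-1)S}\Bigr)^{M-1}
=\Bigl(\frac{\lambda m}{M(M-1)}\Bigr)^{M-1}\le(C\gamma^3\ell^{-3})^{M-1}.
\]
Since $M\ge\ell$, this contradicts Lemma~\ref{lem:count} for small $\gamma$.

For the upper bound, let $H=\lceil\Lambda n/m^{2/3}\rceil$, $X=n$, $\nu=2\Delta^2Hn/S$ and $\tau=\nu H$. Then $H=o(S)$, $k\ge\Lambda$ and $H\tau/S\ge H^3m^2/n^3\ge\Lambda$, so Lemma~\ref{lem:cuts}(i) applies. Let $T$ be the least capacity with $mT\ge L(A)+4\nu n$.

While at least $H$ rows remain, apply the lemma to the next $H$ rows and remove the stripe $r$ of $y$ rows that it provides. Give this stripe the $q$ processors with which it fits. Since $y\ge H/3$, we have $\nu y\le qT-L(r)\le4\nu y$.

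The last stripe $r$ has $y<H$ rows and receives the remaining $q$ processors. By the choice of $T$, it satisfies $qT-L(r)\ge4\nu y$. Lemma~\ref{lem:greedy} now applies to every stripe. Hence $\LI\le(4\nu n+1)/n^2\le C\Lambda m^{1/3}/n$.
\end{proof}

\subsection{Hierarchical Bipartition}

A hierarchical partition can shorten a rectangle at both ends before it splits the middle lengthwise. If the rectangle holds about $k$ processors, each end offers roughly $k$ good positions. This is the origin of the factor $k^2$ in Lemma~\ref{lem:cuts}(ii). The two ends are then partitioned recursively. They need more slack per processor, but they are narrow enough that this is affordable.

\begin{theorem}\label{th:hier}
W.h.p., the perturbed matrix has a hierarchical partition with $\LI\le C\ell^{10}m^{1/5}/n$.
\end{theorem}

\begin{proof}
For a rectangle $r$ with $H$ rows and $X$ columns, define
\[
k=\frac{HX}{S},\qquad w=\frac{S^{4/5}}{X^{3/5}},\qquad
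\kappa=\frac{X^{2/5}}{S^{1/5}},\qquad
\omega(r)=2\Delta^2\Lambda H^{1+1/\ell}\kappa .
\]
We have $kw=H\kappa$, $\kappa^3w^2=S$ and $1\le H^{1/\ell}\le2$. Also $w\ge n/m^{4/5}\ge1$. We prove the following claim by induction on the area, for every capacity $T$.

\begin{quote}
If an integer $q$ satisfies $qT\ge L(r)+\omega(r)$, then $r$ has a hierarchical partition into at most $q$ rectangles of load at most $T$.
\end{quote}

Let $b=\min(H,X)$, and suppose first that $b\le\Lambda w$. Since $\min(X,w)\le\sqrt S$, we have $b\le\Lambda\sqrt S\le S/(2\Delta)$. Moreover $2\Delta^2bk\le\omega(r)$. So Lemma~\ref{lem:greedy} proves the claim.

Suppose now that $b>\Lambda w$. Then $X>\sqrt S$, $\kappa\ge1$, $H\ge\Lambda$ and $k\ge\Lambda\kappa$. Write $\omega=\omega(r)$ and set
\[
\tau=\frac{\omega}{12\ell},\qquad \omega_0=\ell^{-6/5}\omega,\qquad
\nu=(2/3)^{1/\ell}\,\frac{\omega}{H}.
\]
Then $\nu\le4\Delta^2\Lambda X^{2/5}\le X$ and $\tau\ge\Delta H\kappa$. Furthermore
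\[
k^2H\tau\ge\Lambda^2\kappa^3H^2\ge\Lambda^4\kappa^3w^2=\Lambda^4S .
\]
So Lemma~\ref{lem:cuts}(ii) applies. Its two vertical cuts and one horizontal cut divide $r$ into two ends, a top part of $y$ rows and a bottom part of $H-y$ rows. By the formula for $\omega(\cdot)$, its value is at most $\omega_0$ on each end, at most $\nu y$ on the top part, and at most $\nu(H-y)$ on the bottom part.

Give the ends and the top part the numbers of processors with which they fit. Give the remaining number $q'$ to the bottom part $r'$. Then
\[
q'T-L(r')\ge\omega-2\omega_0-\nu y-3\tau\ge\nu(H-y),
\]
because $1-2\ell^{-6/5}-1/(4\ell)\ge(2/3)^{1/\ell}$ for large $n$. The induction hypothesis applies to all four parts, and the claim follows.

Finally, $\omega(A)=4\Delta^2\Lambda nm^{1/5}$. Apply the claim with $q=m$ and the least capacity $T$ such that $mT\ge L(A)+\omega(A)$. This gives $\LI\le(\omega(A)+1)/n^2$.
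\end{proof}

\subsection{Arbitrary Rectangular Partitions}

The construction above uses two short cuts for each long cut. We now show that no arrangement of rectangles does substantially better. The reason is that a segment has only two ends. Once thin rectangles have been merged into chains, almost every remaining short segment contains the end of a long one.

\begin{theorem}\label{th:main}
W.h.p., every partition of the perturbed matrix into at most $m$ rectangles has
\[
\LI\ge c\,\frac{m^{1/5}}{n\ell^4}.
\]
\end{theorem}

\begin{proof}
Let $\lambda=\gamma m^{1/5}/\ell^4$, so that $\ell\le\lambda\le m^{1/3}$. Suppose that a $\lambda$-tight partition exists. Let $\beta=\sqrt{S/\lambda}$, and note that $\beta\le\sigma$. Call a length \emph{short} if it is at most $\beta$, and \emph{long} otherwise. Since $\beta^2<S/(2\Delta)$, a rectangle that is not light has at least one long dimension.

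\emph{Forming the chains.} Glue two rectangles together whenever neither is light and they share a short side that is a whole side of both. No rectangle is glued in both directions, so the resulting groups are chains. Call a piece \emph{heavy} unless it is a single light rectangle.

A piece with $k_e\ge2$ is heavy, its thickness is short, and its other dimension is long. So if a heavy piece has a short side, that side is an end of the chain and is a side of one of its rectangles. By Lemma~\ref{lem:chain}, a piece of thickness $b$ satisfies
\begin{equation}\label{eq:dich}
k_e<4\ell\qquad\text{or}\qquad k_eb\le CW_e .
\end{equation}
Put $\varepsilon=\ell\lambda^{5/2}/\sqrt m=\gamma^{5/2}\ell^{-9}$. From $u\le C\lambda^2n/m$ and $\beta=n/\sqrt{m\lambda}$ we get
\begin{equation}\label{eq:eps}
\frac{\ell u}{\beta}\le C\varepsilon,\qquad
\frac{\ell\beta u}{S}\le\frac{C\varepsilon}{\lambda},\qquad u\le\beta .
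\end{equation}

\emph{A bound for every segment.} Among the pieces behind $s$, let $e(s)$ be one with the longest side in $s$. This side has length at least $|s|/g(s)$. Write $k(s)=k_{e(s)}$ and $W(s)=W_{e(s)}$, and define
\[
\rho(s)=g(s)\Bigl(1+\frac{W(s)}{u}+\frac{k(s)}{\lambda}\Bigr).
\]
A piece equals $e(s)$ for at most two segments. So the second factors add up to at most $3M+2m/\lambda$, which is at most $CM$ by Lemma~\ref{lem:many}. The first factors add up to at most $2M$. Since $x\le\exp(x)$, it follows that
\begin{equation}\label{eq:rho}
\prod_s\rho(s)\le C^M .
\end{equation}
The area of $e(s)$ is at most $k(s)T\le2\Delta Sk(s)$. Hence $d(s)\le2\Delta Sk(s)g(s)/|s|$, and
\begin{equation}\label{eq:any}
F(s)\le2\Delta\,g(s)k(s)\min(1,u/|s|)\le2\Delta\,\rho(s)\lambda .
\end{equation}

\emph{Long segments.} We claim that every long segment $t$ satisfies
\begin{equation}\label{eq:long}
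F(t)\le C\rho(t)^2\varepsilon .
\end{equation}
There are three cases, and each is concluded by~\eqref{eq:eps}.
\begin{itemize}
\item If $k(t)<4\ell$, then~\eqref{eq:any} gives $F(t)\le Cg(t)\ell u/\beta$.
\item If $k(t)\ge4\ell$ and the thickness of $e(t)$ is measured perpendicular to $t$, then $d(t)\le\beta$. So $F(t)\le\beta u/S$.
\item If $k(t)\ge4\ell$ and the thickness is measured along $t$, then~\eqref{eq:dich} gives $k(t)\le CW(t)g(t)/|t|\le C\rho(t)u/\beta$. So~\eqref{eq:any} gives $F(t)\le C\rho(t)^2u/\beta$.
\end{itemize}

\emph{Short segments.} Call a segment \emph{clean} if every piece with a side in it is heavy. By~\eqref{eq:range}, at most $4M/\ell$ segments are not clean.

Let $s$ be short and clean. If $s$ had just one piece on each side, the end rectangles of these two pieces would have been glued along $s$. So on some side of $s$ there are two consecutive pieces. They are separated by a segment $t$ perpendicular to $s$. The segment $t$ ends in the interior of $s$, since by our convention segments do not cross. We \emph{assign} $s$ to $t$.

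Both pieces are heavy and have a short side in $s$. Their sides in $t$ are therefore long, and so is $t$. One of the two pieces is behind $t$, so $d(t)\le|s|$. Together with~\eqref{eq:any}, this gives
\[
F(s)F(t)\le2\Delta\,g(s)\,k(s)|s|\,\frac uS .
\]
If $k(s)<4\ell$, then $k(s)|s|\le4\ell\beta$. Otherwise, the side of $e(s)$ in $s$ is short, so its length is the thickness of $e(s)$. Then~\eqref{eq:dich} gives $k(s)|s|\le Cg(s)W(s)\le C\rho(s)\beta$. In both cases~\eqref{eq:eps} yields
\begin{equation}\label{eq:pair}
F(s)F(t)\le C\rho(s)^2\,\varepsilon/\lambda .
\end{equation}

\emph{Multiplying the bounds.} Form a family from each long segment and the short segments assigned to it. An end of a segment is interior to at most one other segment, so a family has at most three members.

In every family, the product of the values $F$ is at most $C\varepsilon$ times the product of the values $\rho^2$. For one member this is~\eqref{eq:long}. For two members it follows from~\eqref{eq:pair}. For three members, apply~\eqref{eq:pair} to the long segment and one short segment, and~\eqref{eq:any} to the other; the factors $\lambda$ cancel.

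At most $4M/\ell$ segments belong to no family, and each has $F\le n^2$. There are at least $(M-1-4M/\ell)/3\ge M/3-2M/\ell$ families. Using~\eqref{eq:rho}, $1/n\le\varepsilon\le1$ and $n^{1/\ell}=2$, we obtain
\[
\prod_sF(s)\le C^M\varepsilon^{M/3}=(C\gamma^{5/6}\ell^{-3})^M .
\]
For small $\gamma$ this contradicts Lemma~\ref{lem:count}.
\end{proof}

The theorem carries over to the integer matrices of~\cite{Saule}.

\begin{corollary}\label{cor:worst}
For every $\Delta>1$ there is $c>0$ such that the following holds for all large $n$ and all $m$ with $\log_2^{26}n\le m\le n^{5/4}$. There is an $n\times n$ matrix $A$ of positive integers, with ratio at most $\Delta$, on which every partition into at most $m$ rectangles satisfies
\[
\LI\ge\frac{c\,m^{1/5}}{n\log^4n}
\qquad\text{and}\qquad
\Lmax-\Lavg\ge\frac{c\,n}{m^{4/5}\log^4n}\,\max_{i,j}A[i][j].
\]
\end{corollary}

\begin{proof}
Perturb the all-ones matrix with $\eta=\Delta-1$, and take an outcome for which Theorem~\ref{th:main} holds. Multiply its entries by $n^2$ and round them down. The ratio stays at most $\Delta$, and the value $1+\LI$ of each partition changes by a factor of $1+O(n^{-2})$. This gives the first inequality. The second follows from $\Lavg\ge(S/\Delta)\max_{i,j}A[i][j]$.
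\end{proof}

Thus the one dimensional guarantee $\Lmax\le\Lavg+O(\max_{i,j}A[i][j])$ fails in two dimensions whenever $\ell^{26}\le m=o(n^{5/4}/\ell^5)$, however close the constant $\Delta$ is to $1$. Taking $m=\lfloor n^{5/4}/\ell^6\rfloor$ also rules out every guarantee $\LI=O(n^{-\alpha}+m/n^2)$ with $\alpha>3/4$.

\section{Conclusion}
\label{sec:ccl}

For $\log^{26}n\le m\le n^{5/4}$, the use of rectangles can by itself force an imbalance of $m^{1/5}/n$, up to logarithmic factors, even on nearly uniform loads. On perturbed matrices, hierarchical partitions reach this value, while the two jagged classes stop at the exponents $1/3$ and $1/2$. On these inputs, the spiral and other recursive patterns suggested in~\cite{Saule} cannot lower the exponent further.

Three questions remain. First, the worst case over all matrices of ratio $\Delta$ may be larger than the bound of Corollary~\ref{cor:worst}. By Theorem~\ref{th:hier}, a polynomially harder matrix would have to depend on structure that our perturbation destroys. Second, the perturbation depends on $m$ and is correlated between cells, so the proofs do not cover matrices with independent entries. Third, our results are asymptotic and the logarithmic factors have not been optimized. They would have to be reduced considerably before the bounds say anything about the matrix sizes used in practice.

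\end{document}
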